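\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\GS}{\mathcal{GS}}
\DeclareMathOperator{\Var}{Var}

\title{A short proof of the weak convergence rate of recursive deconvolution
kernel distribution estimators with Laplace errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: We give a short proof of the weak pointwise
convergence theorem of \citet{Sla16} for the deconvolution estimator of a
distribution function defined by stochastic approximation. Each cumulant of the
normalized error satisfies its own scalar linear recursion. The limit of this
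recursion gives the bias, the variance and the asymptotic normality at once, in
both regimes of the theorem. The proof also gives the convergence of all moments
and needs no continuity of the derivative of the density. The original statement
omits one condition, that the stepsize be negligible with respect to the
bandwidth. We show that this condition is necessary, so the proof covers every
case in which the statement is true.

\section{Introduction}

Consider the measurement error model
\[
Y_i=X_i+\varepsilon_i,\qquad i\geq 1,
\]
in which $(X_i)$ and $(\varepsilon_i)$ are two independent sequences of
independent, identically distributed random variables, and only the $Y_i$ are
observed. We write $f_X$ and $f_Y$ for the densities of $X_1$ and $Y_1$. The
target is the distribution function $F_X$ of $X_1$ at a fixed point $x$. The
errors have a known Laplace law, which is ordinary smooth in the terminology of
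\citet{Fan91}.

Given a kernel $K$ and a bandwidth $(h_n)$, the deconvoluting kernel of
\citet{Ste90} and its primitive are
\begin{equation}\label{eq:kernel}
K_n^{\varepsilon}(u)=\frac{1}{2\pi}\int_{\R}e^{-itu}
\frac{\phi_K(t)}{\phi_{\varepsilon}(t/h_n)}\,dt,
\qquad
\mathcal{K}_n^{\varepsilon}(u)=\int_{-\infty}^uK_n^{\varepsilon}(z)\,dz,
\end{equation}
where $\phi_K(t)=\int_\R e^{itu}K(u)\,du$ and
$\phi_\varepsilon(t)=\E e^{it\varepsilon_1}$. \citet{Sla16} estimates $F_X(x)$
by the Robbins--Monro algorithm with stepsize $(\gamma_n)$,
\begin{equation}\label{eq:algo}
F_{n,X}(x)=(1-\gamma_n)F_{n-1,X}(x)
+\gamma_n\mathcal{K}_n^{\varepsilon}\Big(\frac{x-Y_n}{h_n}\Big),
\qquad F_{0,X}(x)\in\R .
\end{equation}
The main theorem of that paper, its Theorem~1, gives the weak convergence rate
of $F_{n,X}(x)$. (Its Theorem~2 is a small-sample comparison, given without a
range of sample sizes or a written proof, and is not considered here.)

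The only proof of this theorem known to us is the original one, which follows
\citet{Mok09}. It solves \eqref{eq:algo} as a sum weighted by the products
$\prod_{j}(1-\gamma_j)$ and uses a lemma on such sums with regularly varying
terms. It then expands the bias and the variance, each in two cases, checks
Lyapounov's condition, and assembles the result in three cases. One could instead
appeal to a general central limit theorem for stochastic approximation, such as
that of \citet{Fab68} in the form given by \citet{Ren11}. This moves the work
into the proof of that theorem, which needs estimates of characteristic
functions, a truncation and a comparison with an auxiliary process.

Our purpose is to show that these steps can be avoided. The two terms on the
right of \eqref{eq:algo} are independent, so their cumulants add. The $j$th
cumulant of the normalized error therefore obeys a scalar recursion that involves
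none of its other cumulants, and the limit can be read off without solving the
recursion. This gives one formula, \eqref{eq:limit} below. Its case $j=1$ is the
bias, its case $j=2$ is the variance, and its cases $j\geq3$ are the asymptotic
normality. No central limit theorem is invoked.

The tools are classical. The closest argument is that of \citet{Chu54}, who
obtained the asymptotic normality of the Robbins--Monro process from recursions
for its moments, and our Lemma~\ref{lem:chung} is the simplest form of his lemma.
Writing a recursion for the normalized error is a standard device, used by
\citet{Fab68} and \citet{Ren11}. The use of cumulants to prove normal limits, and
their behaviour under a first-order autoregression, are also well known. Our
contribution is to combine these tools for the estimator \eqref{eq:algo} and to
find the exact range of validity of the theorem.

Section~\ref{sec:results} contains the statements, Section~\ref{sec:app} two
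examples and Section~\ref{sec:concl} a brief conclusion. The proofs are in
Section~\ref{sec:proofs}.

\section{Assumptions and main results}\label{sec:results}

Stepsizes and bandwidths are taken in the class of \citet{Gal73}.

\begin{defi}
A positive deterministic sequence $(v_n)$ belongs to $\GS(v^*)$, or has index
$v^*\in\R$, if $n(1-v_{n-1}/v_n)\to v^*$. Equivalently,
\begin{equation}\label{eq:GS}
\log(v_n/v_{n-1})=(v^*+o(1))/n .
\end{equation}
\end{defi}

By \eqref{eq:GS}, indices behave like exponents under products and real powers,
and $v_n=n^{v^*+o(1)}$. In particular, a bounded sequence has index at most $0$,
and a sequence with a positive finite limit has index~$0$.

We work under the assumptions of \citet{Sla16}.
\begin{description}
\item[(A1)] The errors have density $f_\varepsilon(u)=e^{-|u|/\sigma}/(2\sigma)$,
with $\sigma>0$.
\item[(A2)] $K$ is the standard normal density.
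\item[(A3)] i) $(\gamma_n)\in\GS(-\alpha)$, where $1/2<\alpha\leq1$.\\
ii) $(h_n)\in\GS(-a)$, where $0<a<1$.\\
iii) $n\gamma_n$ has a limit, possibly infinite, which exceeds
$\min\{2a,(\alpha-3a)/2\}$.
\item[(A4)] $f_X$ is bounded and has a bounded derivative.
\end{description}
We write $\kappa_j(W)$ for the $j$th cumulant of a bounded random variable $W$,
that is, the $j$th derivative of $t\mapsto\log\E e^{tW}$ at $0$, and we set
\[
\xi=\lim_{n\to\infty}(n\gamma_n)^{-1},\qquad
B=\frac{f_X'(x)}{2},\qquad
V=\frac{\sigma^4f_Y(x)}{4\sqrt{\pi}} .
\]
The density $f_Y(y)=\E f_\varepsilon(y-X_1)$ is bounded, continuous and positive,
because $f_\varepsilon$ is.

\begin{rem}
\citet{Sla16} regards $\xi$ as finite. Read literally, (A3) also allows
$\xi=\infty$ when $a>\alpha/3$. Our statements and proofs include this case, with
the convention $1/\infty=0$ and with a point mass counted as a normal law.
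\end{rem}

We first give the limits of the cumulants under a general normalization.

\begin{prop}[Bias, variance and higher cumulants]\label{prop:cum}
Assume (A1)--(A4). Let $(r_n)\in\GS(r)$ with $r<\lim n\gamma_n$, and put
$T_n=r_n\big(F_{n,X}(x)-F_X(x)\big)$.
\begin{enumerate}
\item If $r_nh_n^2\to b<\infty$, then $\E T_n\to \dfrac{bB}{1-r\xi}$.
\item If $r_n^2\gamma_nh_n^{-3}\to v<\infty$, then
$\Var T_n\to\dfrac{vV}{2(1-r\xi)}$.
\item If $r_n^2\gamma_nh_n^{-3}$ is bounded and $\gamma_n/h_n\to0$, then
$\kappa_j(T_n)\to0$ for every $j\geq3$.
\end{enumerate}
\end{prop}

With $r_n=h_n^{-2}$ and $r_n=(\gamma_n^{-1}h_n^3)^{1/2}$, Parts 1 and 2 give the
bias and variance expansions in Proposition~1 of \citet{Sla16}. The same two
choices give the main theorem.

\begin{theor}[Weak pointwise convergence rate]\label{theo:main}
Assume (A1)--(A4).
\begin{enumerate}
\item If $\gamma_n^{-1}h_n^7\to c\in[0,\infty)$ and $\gamma_n/h_n\to0$, then
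\begin{equation}\label{eq:clt}
\sqrt{\gamma_n^{-1}h_n^3}\,\big(F_{n,X}(x)-F_X(x)\big)
\xrightarrow{\mathcal D}
\mathcal N\left(\frac{\sqrt c\,f_X'(x)}{2(1-2a\xi)},\;
\frac{\sigma^4}{4\sqrt\pi}\,\frac{f_Y(x)}{2-(\alpha-3a)\xi}\right),
\end{equation}
the mean being read as $0$ when $c=0$.
\item If $\gamma_n^{-1}h_n^7\to\infty$, then
\[
h_n^{-2}\big(F_{n,X}(x)-F_X(x)\big)\xrightarrow{\mathbb P}
\frac{f_X'(x)}{2(1-2a\xi)} .
\]
\end{enumerate}
In both parts, all moments converge to those of the limit.
\end{theor}

The original statement assumes in addition that $f_X'$ is continuous at $x$, and
it does not assert the convergence of moments. On the other hand, it does not
contain the condition $\gamma_n/h_n\to0$. This condition is automatic when
$a<\alpha$, which \citet{Mok09} assume for univariate densities. In particular,
it holds if $\alpha=1$, if $c>0$, or if the normalizing factor in \eqref{eq:clt}
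tends to infinity. Whenever it fails, the original statement is false.

\begin{prop}[Necessity of the condition]\label{prop:nec}
Assume (A1)--(A4) and $\gamma_n^{-1}h_n^7\to c\in[0,\infty)$. If $\gamma_n/h_n$
does not tend to $0$, then \eqref{eq:clt} does not hold.
\end{prop}

The original proof misses the condition when it checks Lyapounov's criterion. It
treats the moments of order $2+p$ of $\mathcal K_n^\varepsilon((x-Y_n)/h_n)$ as
bounded, whereas the second moment already has order $h_n^{-3}$.

\section{Applications}\label{sec:app}

\paragraph{The recommended stepsize.}
\citet{Sla16} recommends $\gamma_n=n^{-1}$ and $h_n=h_0n^{-1/7}$, for a suitable
constant $h_0>0$. Here $\xi=1$, $a=1/7$ and $c=h_0^7$, and
Theorem~\ref{theo:main} reads
\[
n^{2/7}\big(F_{n,X}(x)-F_X(x)\big)\xrightarrow{\mathcal D}
G\sim\mathcal N\left(\frac{7}{10}h_0^2f_X'(x),\;
\frac{7\sigma^4f_Y(x)}{40\sqrt\pi\,h_0^3}\right).
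\]
Since all moments converge, uniform integrability also gives the exact asymptotic
risk: for every $p>0$, $n^{2p/7}\,\E|F_{n,X}(x)-F_X(x)|^p\to\E|G|^p$.

\paragraph{A counterexample.}
The sequences $\gamma_n=n^{-2/3}$ and $h_n=n^{-3/4}$ satisfy (A3), and
$\gamma_n^{-1}h_n^7\to0$. By Proposition~\ref{prop:nec}, \eqref{eq:clt} fails for
them at every point $x$ and for every density satisfying (A4).

\section{Conclusion}\label{sec:concl}

The weak convergence rate of the estimator \eqref{eq:algo} follows from one
scalar recursion, and the normal limit \eqref{eq:clt} holds exactly when the
stepsize is negligible with respect to the bandwidth. The kernel and the error
law enter the proof of Theorem~\ref{theo:main} only through the mean, the second
moment and the supremum of a single update.

\section{Technical proofs}\label{sec:proofs}

In this section we put
\[
Z_n=\mathcal K_n^\varepsilon\Big(\frac{x-Y_n}{h_n}\Big)-F_X(x),\qquad
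\mathcal K(u)=\int_{-\infty}^uK(z)\,dz,\qquad g(u)=uK(u).
\]
We begin with two elementary lemmas.

\begin{lemma}\label{lem:chung}
Suppose that $u_n=(1-d_n)u_{n-1}+e_n$ and $0<d_n\leq1$ for large $n$, that
$\sum d_n=\infty$, and that $e_n/d_n\to\ell\in\R$. Then $u_n\to\ell$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. For large $n$ we have $|e_n-\ell d_n|\leq\eta d_n$, and so
$(|u_n-\ell|-\eta)^+\leq(1-d_n)(|u_{n-1}-\ell|-\eta)^+$. Since
$\sum d_n=\infty$, the left side tends to $0$.
\end{proof}

\begin{lemma}\label{lem:Z}
We have $\|Z_n\|_\infty=O(h_n^{-2})$, $\;h_n^3\,\E Z_n^2\to V\;$ and
$\;h_n^{-2}\,\E Z_n\to B$.
\end{lemma}

\begin{proof}
We drop the index $n$. Since $1/\phi_\varepsilon(t)=1+\sigma^2t^2$, definition
\eqref{eq:kernel} gives $K^\varepsilon=K-\sigma^2h^{-2}K''$, and hence
$\mathcal K^\varepsilon=\mathcal K+\sigma^2h^{-2}g$. Therefore
\begin{equation}\label{eq:Z}
\Big|Z-\sigma^2h^{-2}g\Big(\frac{x-Y}{h}\Big)\Big|\leq1 .
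\end{equation}
This proves the first claim. It also proves the second, by the triangle
inequality in $L^2$, because dominated convergence gives
\[
h^{-1}\,\E g^2\Big(\frac{x-Y}{h}\Big)=\int_\R g^2(u)f_Y(x-hu)\,du
\longrightarrow \frac{f_Y(x)}{2\pi}\int_\R u^2e^{-u^2}du=\frac{f_Y(x)}{4\sqrt\pi}.
\]
For the third claim we use the identity of \citet{Ste90}. By \eqref{eq:kernel},
the convolution of the integrable function $K^\varepsilon$ with the law of
$\varepsilon/h$ has Fourier transform $\phi_K$, so it equals $K$. Integrating, we
get $\E\mathcal K^\varepsilon(u-\varepsilon/h)=\mathcal K(u)$. Thus, with $N$
standard normal and independent of $X$,
\[
\E Z=\mathbb P(X+hN\leq x)-F_X(x)=\E\big[F_X(x-hN)-F_X(x)+hNf_X(x)\big].
\]
By Taylor's formula, the bracket divided by $h^2$ tends to $BN^2$ and is bounded
in absolute value by $\|f_X'\|_\infty N^2/2$. Dominated convergence ends the
proof.
\end{proof}

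\subsection{Proof of Proposition~\ref{prop:cum}}

Define $\delta_n$ by $1-\delta_n=(1-\gamma_n)r_n/r_{n-1}$. For $n\geq2$,
\eqref{eq:algo} becomes
\begin{equation}\label{eq:T}
T_n=(1-\delta_n)T_{n-1}+\gamma_nr_nZ_n .
\end{equation}
By \eqref{eq:GS} and $\gamma_n\to0$, we have $\delta_n=\gamma_n-(r+o(1))/n\to0$.
Since $r<\lim n\gamma_n$, it follows that $\delta_n>0$ for large $n$, that
$\sum\delta_n=\infty$, and that $\gamma_n/\delta_n\to1/(1-r\xi)$.

The variables $T_{n-1}$ and $Z_n$ are bounded and independent, so for every
$j\geq1$,
\[
\kappa_j(T_n)=(1-\delta_n)^j\kappa_j(T_{n-1})+(\gamma_nr_n)^j\kappa_j(Z_n).
\]
Lemma~\ref{lem:chung}, with $d_n=1-(1-\delta_n)^j\sim j\delta_n$, gives
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}\kappa_j(T_n)=\frac{1}{j(1-r\xi)}\,
\lim_{n\to\infty}\gamma_n^{j-1}r_n^j\,\kappa_j(Z_n)
\end{equation}
whenever the limit on the right exists in $\R$. By Lemma~\ref{lem:Z}, that limit
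is $bB$ in Part~1 ($j=1$) and $vV$ in Part~2 ($j=2$).

Now let $j\geq3$. The $j$th cumulant is a fixed linear combination of products of
moments whose orders add up to $j$. By H\"older's inequality,
$|\kappa_j(Z_n)|\leq C_j\E|Z_n|^j\leq C_j\|Z_n\|_\infty^{j-2}\,\E Z_n^2
=O(h_n^{1-2j})$. Under the hypotheses of Part~3, then,
\[
\gamma_n^{j-1}r_n^j\,\kappa_j(Z_n)
=O\Big(\big(r_n^2\gamma_nh_n^{-3}\big)^{j/2}\,(\gamma_n/h_n)^{j/2-1}\Big)
\longrightarrow0,
\]
and \eqref{eq:limit} gives $\kappa_j(T_n)\to0$. \qed

\subsection{Proof of Theorem~\ref{theo:main}}

In Part~1 take $r_n=(\gamma_n^{-1}h_n^3)^{1/2}$, so that $r=(\alpha-3a)/2$,
$b=\sqrt c$ and $v=1$. If $c>0$, then $\alpha=7a$, and so $r=2a$. In Part~2 take
$r_n=h_n^{-2}$, so that $r=2a$, $b=1$ and $v=0$. Here
$\gamma_n/h_n=o(h_n^6)\to0$.

In both parts $r_nh_n^2$ and $r_n^2\gamma_nh_n^{-3}$ are bounded, so their
indices $r-2a$ and $2r-\alpha+3a$ are at most $0$. Hence $r<\lim n\gamma_n$ by
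(A3)~iii). By Proposition~\ref{prop:cum}, every cumulant of $T_n$ tends to the
corresponding cumulant of
\[
\mathcal N\left(\frac{bB}{1-r\xi},\;\frac{vV}{2(1-r\xi)}\right),
\]
which is the stated limit. Moments are polynomials in the cumulants, so they
converge too. Finally, if all moments of a sequence of random variables converge
to those of a normal law, then the sequence converges in distribution to that law
\citep[Theorem~30.2]{Bil95}. In Part~2 the limit is a constant, so the
convergence holds in probability. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}

This subsection is not needed for Theorem~\ref{theo:main}. It uses Feller's
converse to Lindeberg's theorem \citep[Theorem~5.12]{Kal02}: let $(\zeta_{n,k})$
be a centred triangular array, independent within rows, with
$\sum_k\E\zeta_{n,k}^2\to s^2>0$ and $\max_k\E\zeta_{n,k}^2\to0$. If
$\sum_k\zeta_{n,k}$ converges in distribution to $\mathcal N(0,s^2)$, then
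\begin{equation}\label{eq:lind}
\sum_k\E\big[\zeta_{n,k}^2\mathbf 1_{\{|\zeta_{n,k}|>\eta\}}\big]\to0
\qquad\text{for every }\eta>0 .
\end{equation}

Suppose that $\gamma_n/h_n\geq\lambda>0$ for all $n$ in an infinite set $S$. Then
$\alpha\leq a<1$, so $n\gamma_n\to\infty$, $\xi=0$ and $c=0$. Take
$r_n=(\gamma_n^{-1}h_n^3)^{1/2}$. Proposition~\ref{prop:cum} and its proof give
$\E T_n\to0$, $\Var T_n\to V/2>0$ and $\delta_n\sim\gamma_n$. Fix $m\geq1$ such
that $0<\delta_k<1$ for all $k>m$. By \eqref{eq:T},
\[
T_n-\E T_n=\sum_{k=m}^n\zeta_{n,k},\qquad \zeta_{n,k}=w_{n,k}U_k,\qquad
w_{n,k}=\prod_{i=k+1}^n(1-\delta_i),
\]
where $U_m=T_m-\E T_m$ and $U_k=(\gamma_kh_k^3)^{1/2}(Z_k-\E Z_k)$ for $k>m$. We
have $\E U_k^2=O(\gamma_k)\to0$ and $0<w_{n,k}\leq1$, and $w_{n,k}\to0$ for each
fixed $k$. Hence $\max_k\E\zeta_{n,k}^2\to0$, and \eqref{eq:clt} would imply
\eqref{eq:lind}.

Let $n\to\infty$ in $S$, and consider the integers $k$ with
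$n-\gamma_n^{-1}<k\leq n$. There are at least $\gamma_n^{-1}$ of them. Since
$\gamma_n^{-1}=o(n)$, \eqref{eq:GS} gives $\gamma_k\sim\gamma_n$ and
$h_k\sim h_n$ uniformly in these $k$, and so $w_{n,k}\geq e^{-1}+o(1)$. The event
$\{1\leq(x-Y_k)/h_k\leq2\}$ has probability $h_n(f_Y(x)+o(1))$. On this event,
\eqref{eq:Z} gives $Z_k\geq\sigma^2g(2)h_k^{-2}-1$. As $\E Z_k\to0$, we have on
the same event, for large $n$,
\[
\zeta_{n,k}\geq C(\gamma_n/h_n)^{1/2}\geq C\sqrt\lambda,
\qquad C=\sigma^2g(2)/4>0 .
\]
For $\eta=C\sqrt\lambda/2$, the sum in \eqref{eq:lind} is therefore at least
\[
\gamma_n^{-1}\cdot C^2\,\frac{\gamma_n}{h_n}\cdot h_n\big(f_Y(x)+o(1)\big)
\longrightarrow C^2f_Y(x)>0 .
\]
Thus \eqref{eq:lind} fails, and so does \eqref{eq:clt}. \qed

\end{document}
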